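\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dd}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wb}{\bar{\w}}
\newcommand{\gb}{\hat{\mathbf{g}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ball}{\mathbb{B}}

\title{Optimal Mixed Optimization: $\log_2\log_2 T$ Full Gradients Are Necessary and Sufficient for an $O(1/T)$ Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdavi and Jin showed that $O(\ln T)$ full gradients and $T$ sampled loss functions suffice to minimize a smooth convex empirical risk at the rate $O(1/T)$. We show that the right number of full gradients for this rate is $\log_2\log_2T$, up to an additive constant. More generally, with $1\le K\le T/4$ full gradients, the dimension-free minimax error of first order methods is of order
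$1/\big(T^{1-2^{-K}}\max\{1,K-\log_2\log_2T\}\big)$.
The upper bound holds with high probability, and the lower bound covers randomized algorithms. The same lower bound shows that the complexity of smooth convex finite-sum minimization at accuracy $\epsilon\le1/n$ is $\Theta(n\ln\ln n+\sqrt{n/\epsilon})$. This closes the $\ln\ln n$ gap between the best known upper and lower bounds.
\end{abstract}

\section{Introduction}

Empirical risk minimization leads to problems of the form
\begin{equation}\label{eqn:1}
\min_{\w\in\W}\;\G(\w):=\frac1n\sum_{i=1}^n g_i(\w),
\end{equation}
where $\W$ is a bounded convex domain and $g_i$ is the smooth convex loss of the $i$th training example. When $n$ is large, a gradient of $\G$ costs far more than a gradient of one $g_i$. The \textbf{mixed optimization} model of Mahdavi and Jin~\cite{mj} therefore keeps separate counts for two oracles:
\begin{itemize}
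\item a stochastic oracle $\Or_s$, called $T$ times, which supplies $g_i$ for a uniformly random index $i$;
\item a full gradient oracle $\Or_f$, called $K$ times, which supplies $\nabla\G(\w)$ at a requested point.
\end{itemize}
Guarantees in this model may not depend on $n$ or on the dimension. The \textsc{MixedGrad} algorithm of~\cite{mj} uses $K=O(\ln T)$. Its error is stated as $O(1/T)$; with the length of its first epoch made explicit, the bound is $O((\ln\ln T+\ln\frac1\delta)/T)$ with probability $1-\delta$. Mahdavi and Jin asked whether their algorithm is optimal.

Later work on finite sums gives part of the answer. The accelerated method of Song, Jiang and Ma~\cite{vrada}, read in the mixed model, has expected error $O(1/(TK))$ once $K\ge2\log_2\log_2T$. The lower bound of Woodworth and Srebro~\cite{ws} implies that no first order method does better. These results do not match when full gradients are scarcer. In particular, they do not exclude an $O(1/T)$ rate with a \emph{single} full gradient. For the same reason, the cost of minimizing a sum of $n$ smooth convex functions to accuracy $1/n$ has, to our knowledge, only been located between $\Omega(n)$ and $O(n\ln\ln n)$. We study the following question:
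\begin{quote}
\emph{What is the best convergence rate for each number of full gradients, and how many of them does the rate $O(1/T)$ require?}
\end{quote}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|l|}
\hline
\textbf{Result} & \textbf{Calls to $\Or_f$} & \textbf{Error} & \textbf{Scope}\\
\hline\hline
\textsc{MixedGrad}~\cite{mj} & $\Theta(\ln T)$ & $O((\ell+\ln\ln T)/T)$ & probability $1-\delta$\\
\hline
VRADA~\cite{vrada} & $\lg\lg T+O(1)$ & $O((\ln\ln T)/T)$ & expectation\\
 & $\Theta(\ln T)$ & $O(1/(T\ln T))$ & expectation\\
\hline
Theorem~\ref{thm:upper} & $\lceil\lg\lg T\rceil$ & $O(\ell/T)$ & probability $1-\delta$\\
 & $\Theta(\ln T)$ & $O(\ell/(T\ln T))$ & probability $1-\delta$\\
 & $K$ & $O\big((\ell/T)^{1-2^{-K}}/\kappa\big)$ & probability $1-\delta$\\
\hline\hline
Lower bound from~\cite{ws} & $K$ & $\Omega(1/(TK))$ & first order methods\\
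\hline
Theorem~\ref{thm:lower} & $K$ & $\Omega\big((1/T)^{1-2^{-K}}/\kappa\big)$ & first order methods\\
 & $K$ & $\Omega\big((1/T)^{1-2^{-K}}/\kappa^2\big)$ & all methods\\
\hline
\end{tabular}
\caption{Error after $T$ calls to $\Or_s$, for unit smoothness and radius. Here $\lg=\log_2$, $\ell=\lceil\ln(1/\delta)\rceil$ and $\kappa=\max\{1,K-\lg\lg T\}$.}
\label{table:results}
\end{table}

We answer it for first order methods by matching bounds, summarized in Table~\ref{table:results}. On the algorithmic side, $\lceil\log_2\log_2T\rceil$ full gradients give error $O(\ln(1/\delta)/T)$. At this budget the result improves on~\cite{vrada} by a factor $\ln\ln T$, and at every budget it gives a high-probability guarantee without additional full gradients. Our main technical contribution is the lower bound. It shows that each of the first $\log_2\log_2T$ full gradients can do no more than halve the distance between the exponent of $T$ and $1$. This remains true if the algorithm sees every sampled function in its entirety and has unlimited computing power. The construction also proves that the term $n\ln\ln n$ in finite-sum optimization cannot be removed.

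\paragraph{Outline} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents the algorithm and the main results. The upper bound is proved in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}, with supporting lemmas proved in the Appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Variance Reduced Optimization} Correcting a stochastic gradient by a full gradient at a reference point underlies both \textsc{MixedGrad}~\cite{mj} and SVRG~\cite{svrg}. For convex finite sums the complexity was lowered by SVRG$^{++}$~\cite{svrgpp}, Katyusha~\cite{katyusha} and Varag~\cite{varag}; see also~\cite{sifar}. The best known bound, $O(n\ln\ln n+\sqrt{n/\epsilon})$ in expectation, is attained by VRADA~\cite{vrada} and RECAPP~\cite{recapp}. Both have an initial phase with doubly exponential progress. Our algorithm takes its inner iteration from MiG~\cite{mig}, its variance bound from~\cite{katyusha}, and its weight recursion from~\cite{vrada}. We add a schedule of unequal epochs and a high-probability analysis. The latter uses a standard exponential supermartingale~\cite{freedman}; see~\cite{ene} for a related analysis without variance reduction.

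\paragraph{Reuse of Sampled Functions} Jin, Karmarkar, Sidford and Wang~\cite{reuse} reduce the number of \emph{distinct} sampled functions by using the same ones in many subproblems. Their counts of full gradients hide polylogarithmic factors in the problem parameters, so they do not determine what is possible with $K=O(\ln T)$.

\paragraph{Lower Bounds} Woodworth and Srebro~\cite{ws} proved the bound $\Omega(n+\sqrt{n/\epsilon})$ for randomized algorithms. Taking $n\approx T/K$ and simulating $\Or_f$ by $n$ queries gives the entry $\Omega(1/(TK))$ of Table~\ref{table:results}. Other lower bounds concern restricted algorithms on strongly convex sums~\cite{hannah}, nonconvex and Polyak--{\L}ojasiewicz sums~\cite{peng}, and, up to logarithmic factors, generalized smoothness~\cite{everest}. The last part of our hard instance is Nesterov's chain~\cite{nesterov} with the flattened links of~\cite{ws}. The first part, which produces the iterated logarithm, combines pointer chasing~\cite{nw}, Shamir's secret sharing~\cite{shamir}, and multiplicative gates like those used in nonconvex lower bounds~\cite{cdhs}. We keep the gated function convex by giving it a doubly exponential sequence of curvatures.

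\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\lg=\log_2$, $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The domain $\W$ is closed, convex and contained in the ball $\Ball_R\subset\mathbb{R}^d$ of radius $R$ about the origin. We write $\Pi_\W$ for the projection onto $\W$ and $\w_*$ for a solution of~\eqref{eqn:1}, and we put
\[
\Delta(\w)=\G(\w)-\G(\w_*),\qquad \kappa(K,x)=\max\{1,\;K-\lg\lg x\}.
\]

\begin{definition}[Smoothness]
A function $f:\mathbb{R}^d\to\mathbb{R}$ is $\beta$-smooth if its gradient is $\beta$-Lipschitz.
\end{definition}

Each $g_i$ is assumed convex and $\beta$-smooth. In~\cite{mj} smoothness is stated on $\W$. Like~\cite{katyusha,vrada}, we assume both properties on all of $\mathbb{R}^d$, as is the case for the squared and logistic losses. A convex $\beta$-smooth $f$ satisfies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eqn:smooth}
\frac1{2\beta}\|\nabla f(\uu)-\nabla f(\w)\|^2\le D_f(\uu,\w):=f(\uu)-f(\w)-\dd{\nabla f(\w)}{\uu-\w}\le\frac\beta2\|\uu-\w\|^2 .
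\end{equation}

\begin{definition}[Mixed algorithms]
A $(K,T)$-algorithm is a possibly randomized procedure that calls $\Or_f$ at no more than $K$ points of $\W$, calls $\Or_s$ at most $T$ times, and outputs a point of $\W$. Each call to $\Or_s$ returns the whole function $g_i$ for an independent uniform $i\in[n]$. The algorithm is \emph{first order} if it uses the sampled functions only through at most $2T$ evaluations of value and gradient at points of $\W$.
\end{definition}

A first order algorithm may return to functions sampled earlier. \textsc{MixedGrad} and the algorithm below are first order, with two gradient evaluations per sample.

\section{Accelerated Mixed Gradient Descent}\label{sec:alg}

Algorithm~\ref{alg:1} runs $K$ epochs and spends one full gradient on each. Subscripts index epochs and superscripts index iterations. Epoch $k$ takes stochastic gradients at convex combinations of the previous solution $\wb_{k-1}$ and an auxiliary point $\z$, which keeps their variance small.

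\begin{algorithm}[t]
\caption{Accelerated mixed gradient descent}\label{alg:1}
\textbf{Input:} positive integers $\ell,N_1,\dots,N_K$ and a point $\wb_0\in\W$
\begin{algorithmic}[1]
\STATE Set $A_0=0$ and $\z_1^0=\wb_0$
\FOR{$k=1,\dots,K$}
\STATE Set $a_k=\sqrt{N_1}$ if $k=1$, and $a_k=\sqrt{N_kA_{k-1}}$ otherwise
\STATE Set $A_k=A_{k-1}+a_k$, $\;\tau_k=a_k/A_k$, $\;T_k=\ell N_k$, $\;\eta_k=a_k/(8\beta T_k)$
\STATE Obtain $\nabla\G(\wb_{k-1})$ from $\Or_f$ and set $\w_k^0=(1-\tau_k)\wb_{k-1}+\tau_k\z_k^0$
\FOR{$t=0,\dots,T_k-1$}
\STATE Obtain $g_i$ from $\Or_s$ and set $\gb_k^t=\nabla\G(\wb_{k-1})+\nabla g_i(\w_k^t)-\nabla g_i(\wb_{k-1})$
\STATE Set $\z_k^{t+1}=\Pi_\W(\z_k^t-\eta_k\gb_k^t)$ and $\w_k^{t+1}=(1-\tau_k)\wb_{k-1}+\tau_k\z_k^{t+1}$
\ENDFOR
\STATE Set $\wb_k=\frac1{T_k}\sum_{t=1}^{T_k}\w_k^t$ and $\z_{k+1}^0=\z_k^{T_k}$
\ENDFOR
\end{algorithmic}
\textbf{Return} $\wb_K$
\end{algorithm}

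The error after epoch $k$ will be $O(\beta R^2/A_k)$. Since $A_k\ge\sqrt{N_kA_{k-1}}$, the length of an early epoch enters the final bound with an exponentially small exponent. Early epochs can therefore be shortened geometrically at a constant total loss. Once $A_k$ is comparable to the sample budget, the remaining samples are divided evenly.

\begin{thm}\label{thm:upper}
Let $\delta\in(0,1)$, $\ell=\lceil\ln(1/\delta)\rceil$ and $K\ge1$, and suppose that $N:=T/(4\ell)\ge\max\{K,4\}$. Set $m=\min\{K,\lceil\lg\lg N\rceil\}$ and
\[
N_k=\lceil2^{k-m}N\rceil\quad(k\le m),\qquad N_k=\lceil N/(K-m)\rceil\quad(k>m).
\]
Then Algorithm~\ref{alg:1} is a first order $(K,T)$-algorithm and, with probability at least $1-\delta$,
\[
\Delta(\wb_K)\le\frac{360\,\beta R^2}{N^{1-2^{-K}}\,\kappa(K,N)} .
\]
In particular, for $K=\lceil\lg\lg T\rceil$ the error is at most $2880\,\ell\beta R^2/T$.
\end{thm}

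For fixed $\delta$, the next theorem shows that this bound is optimal up to a constant factor throughout its range.

\begin{thm}\label{thm:lower}
There is an absolute constant $\alpha>0$ such that the following holds for all $\beta,R>0$, $T\ge4$ and $0\le K\le T$.
\begin{enumerate}
\item[(i)] For every first order $(K,T)$-algorithm there is an instance with $\W=\Ball_R$ on which, with probability at least $3/4$, its error is at least
\[
\frac{\alpha\beta R^2}{T^{1-2^{-K}}\,\kappa(K,T)} .
\]
\item[(ii)] The same holds for every $(K,T)$-algorithm, with $\kappa(K,T)^2$ in place of $\kappa(K,T)$.
\end{enumerate}
\end{thm}

If $K=\lg\lg T-j$ with $j\ge0$, part (ii) gives error at least $\alpha2^{2^j}\beta R^2/T$. Thus every algorithm with an $O(1/T)$ rate needs $\lg\lg T-O(1)$ full gradients. For the usual finite-sum model we obtain the following result.

\begin{cor}\label{cor:sum}
Let $n$ exceed a sufficiently large absolute constant, $\W=\Ball_R$ and $0<\epsilon\le\beta R^2/n$. Consider randomized algorithms that adaptively choose $(i,\w)\in[n]\times\W$ and receive $g_i(\w)$ and $\nabla g_i(\w)$. The number of queries needed to reach error $\epsilon$ with probability at least $1/2$, on every instance and in every dimension, is
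\[
\Theta\Big(n\ln\ln n+\sqrt{n\beta R^2/\epsilon}\Big).
\]
\end{cor}

\section{Convergence Analysis}\label{sec:analysis}

The analysis has two parts: an error bound valid for all epoch lengths, and an estimate of $A_K$ for our schedule.

\begin{thm}\label{thm:general}
Let $\ell=\lceil\ln(1/\delta)\rceil$. For any $N_1,\dots,N_K$, Algorithm~\ref{alg:1} satisfies $\Delta(\wb_K)\le40\beta R^2/A_K$ with probability at least $1-\delta$.
\end{thm}

We first deduce Theorem~\ref{thm:upper} from this statement.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of calls to $\Or_s$ is $\ell\sum_kN_k\le\ell(2N+N+K)\le T$. It remains to show that $A_K\ge N^{1-2^{-K}}\kappa(K,N)/9$.

From $A_1=\sqrt{N_1}$ and $A_k\ge\sqrt{N_kA_{k-1}}$ we get
\[
\lg A_m\ge\sum_{j=0}^{m-1}2^{-j-1}\lg N_{m-j}\ge\sum_{j=0}^{m-1}2^{-j-1}(\lg N-j)\ge(1-2^{-m})\lg N-1 .
\]
If $K=m$, then $\kappa(K,N)=1$ and we are done.

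If $K>m$, then $m\ge\lg\lg N$, so $A_m\ge N/4$. Put $N'=N/(K-m)\le N$. For $k>m$ we have $\sqrt{A_{k-1}}\ge\sqrt{N'}/3$, and hence
\[
A_k\ge A_{k-1}+\sqrt{N'A_{k-1}}\ge\big(\sqrt{A_{k-1}}+\sqrt{N'}/3\big)^2 .
\]
It follows that $\sqrt{A_K}\ge\sqrt N/2+\sqrt{N(K-m)}/3$. Therefore $A_K\ge N(1+K-m)/9\ge N\kappa(K,N)/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

All iterates lie in $\W$. Let $\E_k^t$ denote expectation conditioned on the samples drawn before iteration $t$ of epoch $k$. Define
\[
\xi_k^t=\gb_k^t-\nabla\G(\w_k^t),\qquad
X_k^t=\eta_k\dd{\xi_k^t}{\w_*-\z_k^t}+\eta_k^2\|\xi_k^t\|^2,\qquad
\nu_k^t=\eta_k^2\,\E_k^t\|\xi_k^t\|^2 .
\]
The vector $\xi_k^t$ is $\nabla g_i(\w_k^t)-\nabla g_i(\wb_{k-1})$ minus its conditional mean, and $\|\w_k^t-\wb_{k-1}\|\le2\tau_kR$. Smoothness and~\eqref{eqn:smooth} give
\begin{equation}\label{eqn:noise}
\E_k^t\xi_k^t=0,\qquad\|\xi_k^t\|\le4\beta\tau_kR,\qquad
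\nu_k^t\le\eta_k^2\min\{2\beta D_\G(\wb_{k-1},\w_k^t),\;4\beta^2R^2\}.
\end{equation}
Since $a_k^2\le N_kA_k$ for every $k$, we also have
\begin{equation}\label{eqn:step}
\beta\eta_k\tau_k=\frac{a_k^2}{8\ell N_kA_k}\le\frac1{8\ell}.
\end{equation}
The next two lemmas, proved in the Appendix, control one iteration and the accumulated noise.

\begin{lemma}\label{lem:step}
For all $k$ and $0\le t<T_k$,
\[
\frac{A_k\Delta(\w_k^{t+1})}{8\beta T_k}+\frac{\|\z_k^{t+1}-\w_*\|^2}2
\le\frac{A_{k-1}\big(\Delta(\wb_{k-1})-D_\G(\wb_{k-1},\w_k^t)\big)}{8\beta T_k}+\frac{\|\z_k^t-\w_*\|^2}2+X_k^t .
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
With probability at least $1-\delta$, $\;\sum_{k,t}(X_k^t-4\ell\nu_k^t)\le\frac52R^2$.
\end{lemma}

Sum Lemma~\ref{lem:step} over $t$, apply Jensen's inequality to $\wb_k$, and telescope over $k$. As $A_0=0$ and $\|\z_1^0-\w_*\|\le2R$, this gives
\[
\frac{A_K\Delta(\wb_K)}{8\beta}\le2R^2+\sum_{k,t}\Big(X_k^t-\frac{A_{k-1}}{8\beta T_k}D_\G(\wb_{k-1},\w_k^t)\Big).
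\]
For $k\ge2$, by~\eqref{eqn:noise}, the subtracted term is at least
\[
\frac{A_{k-1}\nu_k^t}{16\beta^2\eta_k^2T_k}=\frac{4T_kA_{k-1}}{a_k^2}\,\nu_k^t=4\ell\nu_k^t .
\]
For $k=1$ it is zero, but $\sum_t4\ell\nu_1^t\le16\ell T_1\eta_1^2\beta^2R^2=R^2/4$. On the event of Lemma~\ref{lem:mart}, therefore,
\[
\frac{A_K\Delta(\wb_K)}{8\beta}\le2R^2+\frac{R^2}4+\frac{5R^2}2\le5R^2,
\]
which proves the theorem. \qed

\section{Lower Bound Analysis}\label{sec:lower}

All our lower bounds follow from one statement. A \emph{full query} returns the value and gradient of $\G$ at a chosen point of $\W$. A \emph{component query} does the same for a chosen $g_i$.

\begin{thm}\label{thm:master}
Let $n\ge2^{16}$ and $P\ge0$ be integers, and let $\beta,R>0$. There is a finitely supported distribution over instances of~\eqref{eqn:1} of a common dimension, with $n$ convex $\beta$-smooth components and $\W=\Ball_R$, that has the following property. Fix any $S\subset[n]$ with $|S|\le n/4$. Consider any deterministic algorithm that is given the functions $g_i$, $i\in S$, and makes at most $K$ full queries and $Q$ component queries, where $K+\lfloor4Q/n\rfloor\le P$. With probability at least $3/4$, its output $\w\in\W$ satisfies
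\[
\Delta(\w)\ge\frac{2^{-45}\beta R^2}{n^{1-2^{-P}}\,\kappa(P,n)^2}.
\]
\end{thm}

The distribution depends neither on $S$ nor on the algorithm. For a randomized algorithm we may thus fix its random bits and the indices drawn by $\Or_s$, apply the theorem, and average. This yields one instance on which the bound holds with probability at least $3/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (ii), take $n=2^{14}T$, $P=K$ and $Q=0$, and let $S$ be the set of sampled indices. The claim follows from $n^{1-2^{-K}}\le2^{14}T^{1-2^{-K}}$ and $\kappa(K,n)\le\kappa(K,T)$.

For (i), write $\kappa=\kappa(K,T)$. If $\kappa=1$, use (ii). Otherwise $1<\kappa=K-\lg\lg T\le T$. Take $S=\emptyset$, $Q=2T$, $n=\lceil2^{16}T/\kappa\rceil$ and $P=K+\lfloor\kappa\rfloor$. This is allowed because $4Q/n\le\kappa$. From $T\le n\kappa$ we get $\lg T\le(1+\lg\kappa)\lg n\le2^\kappa\lg n$, and so
\[
P-\lg\lg n\le2\kappa+\lg\lg T-\lg\lg n\le3\kappa .
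\]
Since $n\le2^{17}T/\kappa$, the error is at least $2^{-45}\beta R^2/(9n\kappa^2)\ge2^{-66}\beta R^2/(T\kappa)$. Finally, $K\ge\lg\lg T$ implies $T\le2T^{1-2^{-K}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
The method of~\cite{vrada} reaches expected error $\epsilon/2$ with $O(n\ln\ln n+\sqrt{n\beta R^2/\epsilon})$ component gradients. Markov's inequality gives the upper bound.

Conversely, suppose $Q$ queries suffice, and put $P=\lfloor4Q/n\rfloor$. Theorem~\ref{thm:master} with $K=0$ and $S=\emptyset$ gives
\[
\kappa(P,n)^2\ge2^{-45}\,n^{2^{-P}}\,\frac{\beta R^2}{n\epsilon}.
\]
If $P\le\frac12\lg\lg n$, the left side is $1$ and the right side is at least $2^{\sqrt{\lg n}-45}$, which is impossible for large $n$. Hence $P>\frac12\lg\lg n$, and also $P\ge\kappa(P,n)\ge2^{-23}\sqrt{\beta R^2/(n\epsilon)}$. The result follows from $Q\ge nP/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

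The variables are divided into blocks, and the optimal value of each block encodes a secret. Every component holds one share of each secret. It releases its share for block $k$ only when block $k-1$ is close to optimal, so each block costs a full query or $\Omega(n)$ component queries. To prevent the formula for $g_i$ from revealing the earlier secrets, it contains a share for \emph{every} possible value of the preceding secret. Convexity allows a block of curvature $\lambda$ to control a block of curvature about $\sqrt{\lambda/n}$, and about $\lg\lg n$ such steps fit between $1$ and $1/n$. If the algorithm can afford all of them, we append one chain for each component.

\paragraph{Scales} Let $J=\min\{P,\lfloor\lg\lg n\rfloor-4\}\ge0$ and $H=4(P-J)$. Put $L=J$ if $H=0$, and $L=J+1$ otherwise. With $\gamma=1/64$ and $r_0=1$, define
\[
\mu_k=2^{-16}n^{2^{-k}}\ \ (0\le k\le J),\qquad\mu_{J+1}=0,\qquad
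r_k=\frac{\gamma\sqrt{\mu_{k-1}}}{\mu_k+1}\,r_{k-1}\ \ (1\le k\le J+1).
\]
Set $\lambda_k=\mu_k/n\le1$, $b_k=r_k/\sqrt n$ and $\omega_k=\sqrt{\lambda_{k-1}}\,r_{k-1}$, so that
\begin{equation}\label{eqn:balance}
(\mu_k+1)b_k=\gamma\omega_k\qquad(k\ge1).
\end{equation}
For $k\le J$ we have $\mu_k\ge1$. For $1\le k\le J$ we have $\sqrt{\mu_{k-1}}=2^8\mu_k$, and thus $r_k/r_{k-1}=4\mu_k/(\mu_k+1)\ge2$. Also $r_{J+1}\ge r_J/64$. Consequently
\begin{equation}\label{eqn:radius}
R_0^2:=\sum_{k=0}^Jr_k^2+Hr_{J+1}^2\le
\begin{cases}\frac43r_J^2&\text{if }H=0,\\ 2^{11}Hr_{J+1}^2&\text{if }H\ge4.\end{cases}
\end{equation}
If $H>0$, put $\zeta=b_{J+1}/(2H)$ and $M=J+1+4HR_0^2/\zeta^2$. If $H=0$, put $M=J+1$. Fix a prime $q>4Mn(P+1)$.

\paragraph{Secrets} Let $\Code\subset\Fq^n$ be the Reed--Solomon code consisting of the vectors $(f(1),\dots,f(n))$ for polynomials $f$ of degree at most $n/2$. It has dimension $\lfloor n/2\rfloor+1$, and distinct codewords differ in at least $n/2$ positions. For $c\in\Fq^n$, let $\theta(c)\in\mathbb{R}^{[n]\times\Fq}$ have entries $1/\sqrt n$ at the positions $(i,c_i)$ and zeros elsewhere. Then
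\begin{equation}\label{eqn:sep}
\|\theta(c)\|=1,\qquad\|\theta(c)-\theta(c')\|\ge1\quad\text{for distinct }c,c'\in\Code .
\end{equation}
An instance is specified by the following \emph{tables}, all of whose entries are independent and uniform:
\begin{itemize}
\item a codeword $c^0\in\Code$ and maps $\pi_k:\Code\to\Code$ for $1\le k\le J$;
\item if $H>0$, a map $\pi_{J+1}:\Code\to\Fq^n$, and a symbol $\sigma_i(s)\in\Fq$ for each $i\in[n]$ and each string $s$ over $\Fq$ of length $1\le|s|<H$.
\end{itemize}
The tables determine $c^k=\pi_k(c^{k-1})$ for $1\le k\le L$. If $H>0$, they also determine strings $p_{i,1}=c^{J+1}_i$ and $p_{i,j+1}=p_{i,j}\,\sigma_i(p_{i,j})$ for $j<H$, where juxtaposition means concatenation.

\paragraph{Loss functions} In the rest of this proof, subscripts on $\w$ index blocks. The vector $\w$ has coordinates $w[k,i,a]$ for $0\le k\le L$, $i\in[n]$ and $a\in\Fq$. Let $\w_k$ collect those with a given $k$, and $\w_{k,i}$ those with given $k$ and $i$. If $H>0$, then $\w$ also has coordinates $y[i,s]$ for $i\in[n]$ and $2\le|s|\le H$. For a single symbol $a$ we set $y[i,a]:=w[J+1,i,a]$. Let
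\[
\phi(\uu)=(1-4\|\uu\|^2)_+^3,\qquad\psi(x)=\tfrac14(|x|-\zeta)_+^2,
\]
and define
\begin{equation}\label{eqn:hard}
g_i(\w)=U_i(\w)-(\mu_0+1)b_0\,w[0,i,c^0_i]-\sum_{k=1}^Lh_{k,i}(\w)+V_i(\w),
\end{equation}
where
\begin{align*}
U_i(\w)&=\frac12\sum_{k=0}^L\big(\lambda_k\|\w_k\|^2+\|\w_{k,i}\|^2\big),\\
h_{k,i}(\w)&=\gamma\omega_k^2\sum_{c\in\Code}\phi\Big(\frac{\w_{k-1}}{r_{k-1}}-\theta(c)\Big)\sin\Big(\frac{w[k,i,\pi_k(c)_i]-b_k}{\omega_k}\Big),\\
V_i(\w)&=\sum_{1\le|s|<H}\psi\big(y[i,s]-y[i,s\,\sigma_i(s)]\big)\qquad(V_i=0\text{ if }H=0).
\end{align*}
Let $\w_*$ have blocks $r_k\theta(c^k)$ for $0\le k\le L$, coordinates $y[i,p_{i,j}]=b_{J+1}$ for all $i$ and $j\le H$, and zeros elsewhere. Then $\|\w_*\|=R_0$, and we take $\W=\Ball_{R_0}$. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:geom}
Each $g_i$ is convex and $5$-smooth on the whole space. For every $\w$,
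\[
\G(\w)-\G(\w_*)\ge\sum_{k=0}^L\frac{\mu_k+1}{4n}\|\w_k-r_k\theta(c^k)\|^2+\frac1n\sum_{i=1}^nV_i(\w).
\]
\end{lemma}

\begin{lemma}\label{lem:hide}
With probability at least $3/4$, the output $\w$ of an algorithm as in Theorem~\ref{thm:master} satisfies the following.
\begin{enumerate}
\item[(a)] If $H=0$, then $\|\w_J-r_J\theta(c^J)\|\ge r_J/2$.
\item[(b)] If $H>0$, then $|y[i,p_{i,H}]|<\zeta/2$ for at least $n/2$ indices $i$.
\end{enumerate}
\end{lemma}

Assume the event of Lemma~\ref{lem:hide}. If $H=0$, then $J=P$, and Lemma~\ref{lem:geom} with~\eqref{eqn:radius} gives
\[
\Delta(\w)\ge\frac{\mu_Jr_J^2}{16n}\ge\frac{2^{-21}R_0^2}{n^{1-2^{-P}}}.
\]
If $H>0$, fix an index $i$ as in (b), and write $b=b_{J+1}$ and $y_j=y[i,p_{i,j}]$. By the triangle inequality,
\[
|b-y_1|+\sum_{j=1}^{H-1}(|y_j-y_{j+1}|-\zeta)_+\ge b-|y_H|-(H-1)\zeta\ge\frac b2 .
\]
The Cauchy--Schwarz inequality then gives $\frac14(b-y_1)^2+V_i(\w)\ge b^2/(16H)$. Summing over these indices in Lemma~\ref{lem:geom} and using~\eqref{eqn:radius}, we find
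\[
\Delta(\w)\ge\frac{b^2}{32H}=\frac{r_{J+1}^2}{32nH}\ge\frac{2^{-16}R_0^2}{nH^2}.
\]
In this case $H\le4(P-\lg\lg n+5)\le24\kappa(P,n)$. Moreover $P>\lg\lg n-4$, so $n\le2^{16}n^{1-2^{-P}}$.

In both cases $\Delta(\w)\ge2^{-42}R_0^2/\big(n^{1-2^{-P}}\kappa(P,n)^2\big)$. Replacing $g_i(\w)$ by $\frac{\beta R^2}{5R_0^2}g_i(R_0\w/R)$ proves the theorem. \qed

\medskip
When $H=0$, the proof does not use the boundedness of the queries or of the output, and $\w_*$ is a global minimizer. The bound $\Omega(n\ln\ln n)$ of Corollary~\ref{cor:sum} therefore also holds for unconstrained minimization with $\|\w_*\|\le R$.

\section{Conclusions}\label{sec:conclusion}

We determined the minimax rate of first order mixed optimization as a function of both oracle budgets. The rate $O(1/T)$ requires $\lg\lg T\pm O(1)$ full gradients, whatever use is made of the sampled functions. The same obstruction makes the term $n\ln\ln n$ necessary for smooth convex finite sums.

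Two questions remain. For algorithms that may evaluate the sampled functions without limit, our bounds differ by the factor $\kappa(K,T)$. With $K=\Theta(\ln T)$, for example, their best dimension-free error lies between orders $1/(T\ln^2T)$ and $1/(T\ln T)$. We have also not shown that the dependence on $\delta$ in Theorem~\ref{thm:upper} is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:step}}

We drop the indices, mark the next iterates by $+$, and write $\wb=\wb_{k-1}$. Since $\w^+-\w=\tau(\z^+-\z)$, \eqref{eqn:smooth} and~\eqref{eqn:step} give
\[
\frac\eta\tau\big(\G(\w^+)-\G(\w)\big)\le\eta\dd{\nabla\G(\w)}{\z^+-\z}+\frac14\|\z^+-\z\|^2 .
\]
We decompose the inner product as
\[
\dd{\nabla\G(\w)}{\z^+-\z}=\dd{\gb}{\z^+-\w_*}-\dd{\xi}{\z^+-\z}+\dd{\xi}{\w_*-\z}+\dd{\nabla\G(\w)}{\w_*-\z}.
\]
The optimality condition of the projection and Young's inequality give
\begin{align*}
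\eta\dd{\gb}{\z^+-\w_*}&\le\tfrac12\|\z-\w_*\|^2-\tfrac12\|\z^+-\w_*\|^2-\tfrac12\|\z^+-\z\|^2,\\
-\eta\dd{\xi}{\z^+-\z}&\le\eta^2\|\xi\|^2+\tfrac14\|\z^+-\z\|^2 .
\end{align*}
Finally, $\w_*-\z=(\w_*-\w)+\frac{1-\tau}\tau(\wb-\w)$, so convexity gives
\[
\dd{\nabla\G(\w)}{\w_*-\z}\le-\Delta(\w)+\frac{1-\tau}\tau\big(\Delta(\wb)-\Delta(\w)-D_\G(\wb,\w)\big).
\]
When these bounds are combined, the terms in $\Delta(\w)$ and $\|\z^+-\z\|^2$ cancel. What remains is
\[
\frac\eta\tau\Delta(\w^+)+\frac12\|\z^+-\w_*\|^2\le\frac{\eta(1-\tau)}\tau\big(\Delta(\wb)-D_\G(\wb,\w)\big)+\frac12\|\z-\w_*\|^2+X .
\]
This is the claim, because $\eta/\tau=A_k/(8\beta T_k)$ and $1-\tau=A_{k-1}/A_k$. \qed

\section{Proof of Lemma~\ref{lem:mart}}

By~\eqref{eqn:noise} and~\eqref{eqn:step}, $\eta_k\|\xi_k^t\|\le R/(2\ell)$. Hence
\[
|X_k^t|\le\frac52R\,\eta_k\|\xi_k^t\|\le\frac{5R^2}{4\ell},\qquad
\E_k^tX_k^t=\nu_k^t,\qquad
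\E_k^t(X_k^t)^2\le\frac{25}4R^2\nu_k^t .
\]
Let $\chi=2\ell/(5R^2)$, so that $\chi|X_k^t|\le1/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E_k^t\,e^{\chi X_k^t}\le1+\chi\nu_k^t\Big(1+\frac{5\ell}2\Big)\le e^{4\ell\chi\nu_k^t}.
\]
Since $\nu_k^t$ is determined by the earlier samples, the tower property gives $\E\exp\big(\chi\sum_{k,t}(X_k^t-4\ell\nu_k^t)\big)\le1$. By Markov's inequality, the sum exceeds $\ln(1/\delta)/\chi$ with probability at most $\delta$, and $\ln(1/\delta)/\chi\le\frac52R^2$. \qed

\section{Proof of Lemma~\ref{lem:geom}}

\paragraph{Convexity and smoothness} The function $\phi$ is twice continuously differentiable. It vanishes with its first two derivatives when $\|\uu\|\ge1/2$. For $x=4\|\uu\|^2\le1$ we have $\|\nabla\phi(\uu)\|=12\sqrt x(1-x)^2\le6$. The eigenvalues of $\nabla^2\phi(\uu)$ are $-24(1-x)^2$ and $96x(1-x)-24(1-x)^2$, and both lie in $[-24,24]$. The second derivative of $(\uu,t)\mapsto\phi(\uu)\sin t$ in a direction $(\uu',t')$ is therefore at most
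\[
24\|\uu'\|^2+12\|\uu'\|\,|t'|+|t'|^2\le30\big(\|\uu'\|^2+|t'|^2\big)
\]
in absolute value. By~\eqref{eqn:sep}, at any point at most one summand of $h_{k,i}$ has a nonzero Hessian. Thus, for every direction $\vv$,
\[
|\dd{\vv}{\nabla^2h_{k,i}(\w)\vv}|\le30\gamma\omega_k^2\Big(\frac{\|\vv_{k-1}\|^2}{r_{k-1}^2}+\frac{\|\vv_{k,i}\|^2}{\omega_k^2}\Big)\le\frac12\big(\lambda_{k-1}\|\vv_{k-1}\|^2+\|\vv_{k,i}\|^2\big).
\]
Summing over $k$ gives
\begin{equation}\label{eqn:hess}
\tfrac12\nabla^2U_i\preceq\nabla^2(g_i-V_i)\preceq\tfrac32\nabla^2U_i\preceq3I .
\end{equation}
The function $\psi$ is convex and $\frac12$-smooth. Each coordinate occurs in at most two terms of $V_i$, once as $y[i,s]$ and once as $y[i,s\,\sigma_i(s)]$. So the linear map taking $\w$ to the arguments of $\psi$ has squared norm at most $4$, and $V_i$ is convex and $2$-smooth. Hence $g_i$ is convex and $5$-smooth.

\paragraph{Growth} At $\w_*$ every argument of $\psi$ is zero, because $s$ is one of the strings $p_{i,j}$ exactly when $s\,\sigma_i(s)$ is. Thus $V_i(\w_*)=0$ and $\nabla V_i(\w_*)=0$.

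In $h_{k,i}$ only the summand $c=c^{k-1}$ contributes at $\w_*$. Since $\phi(0)=1$ and $\nabla\phi(0)=0$, the gradient of $h_{k,i}$ there equals $\gamma\omega_k$ in the coordinate $[k,i,c^k_i]$ and zero elsewhere. The function
\[
U(\w):=\frac1n\sum_{i=1}^nU_i(\w)=\sum_{k=0}^L\frac{\mu_k+1}{2n}\|\w_k\|^2
\]
has gradient $(\mu_k+1)b_k/n$ in the coordinates $[k,i,c^k_i]$ and zero elsewhere. This is cancelled by the linear terms of~\eqref{eqn:hard} for $k=0$, and by the terms $h_{k,i}$ for $k\ge1$, in view of~\eqref{eqn:balance}. Hence $\nabla\G(\w_*)=0$. By~\eqref{eqn:hess},
\[
\G(\w)-\G(\w_*)=D_\G(\w,\w_*)\ge\frac12U(\w-\w_*)+\frac1n\sum_{i=1}^nV_i(\w),
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:hide}}

\paragraph{Locality} A \emph{block address} is a pair $(k,c)$ with $0\le k\le J$ and $c\in\Code$. It holds the entry $\pi_{k+1}(c)$ if $k<L$. A \emph{chain address} is a pair $(i,s)$ with $1\le|s|\le H$. It holds the entry $\sigma_i(s)$ if $|s|<H$.

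A point $\w$ \emph{touches} $(k,c)$ if $\|\w_k/r_k-\theta(c)\|<1/2$. It touches $(i,s)$ if $|y[i,s']|\ge\zeta/2$ for some $s'$ that equals or extends $s$. By~\eqref{eqn:sep}, a point touches at most $J+1$ block addresses. A point of $\Ball_{R_0}$ has at most $4R_0^2/\zeta^2$ coordinates of magnitude at least $\zeta/2$, and each accounts for at most $H$ chain addresses. It therefore touches at most $M$ addresses in all.

A summand of $h_{k+1,i}$ or $V_i$ belonging to an untouched address has zero value and zero gradient, whatever the entry at that address. Thus $g_i(\w)$ and $\nabla g_i(\w)$ depend on the tables only through $c^0_i$, the symbols $\pi_{k+1}(c)_i$ at touched addresses $(k,c)$, and the symbols $\sigma_i(s)$ at touched addresses $(i,s)$.

\paragraph{Resampling} We generate the instance in two stages. First draw \emph{background} tables $\tilde c^{\,0},\tilde\pi_k,\tilde\sigma_i$ from the prescribed distribution. Then modify them as follows.
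\begin{enumerate}
\item Draw $c^0$ uniformly among the codewords that agree with $\tilde c^{\,0}$ on $S$.
\item For $k=1,\dots,L$, draw $c^k$ uniformly among the elements of $\Code$ (of $\Fq^n$ if $k=J+1$) that agree with $\tilde\pi_k(c^{k-1})$ on $S$. Write it at the address $(k-1,c^{k-1})$.
\item For $i\notin S$ and $j=1,\dots,H-1$, write a fresh uniform symbol at the address $(i,p_{i,j})$. This determines $p_{i,j+1}$.
\end{enumerate}
Each step redraws one entry from its conditional distribution given the symbols that are kept. The address is determined by entries at earlier levels, which are independent of the entries at the current level. So the final tables have the prescribed distribution. The functions $g_i$, $i\in S$, depend only on the background. Given the background and $c^0,\dots,c^J$, the strings $p_{i,H}$, $i\notin S$, are independent and uniform.

Call the addresses $(k,c^k)$ for $0\le k\le J$, and $(i,p_{i,j})$ for $i\notin S$ and $1\le j\le H$, \emph{secret}.

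\paragraph{A simulated oracle} We run the algorithm against a referee who discloses symbols and \emph{opens} secret addresses. Initially all secret addresses are closed.
\begin{itemize}
\item While some secret block address is closed, let $(k,c^k)$ be the first one. A component query to $g_i$ discloses $c^k_i$. A full query, or the $\lceil n/4\rceil$th component query made at this value of $k$, discloses all of $c^k$ and opens $(k,c^k)$.
\item If all secret block addresses are already open, a component query to $g_i$ with $i\notin S$ opens the first closed address $(i,p_{i,j})$, if there is one, and discloses $p_{i,j}$. A full query does this for every $i\notin S$.
\end{itemize}
The referee answers a query using $c^0$ and the background tables, modified only at the addresses that were open \emph{before} the query. Since $g_i$ involves only the $i$th symbol of each vector entry, the rules disclose every non-background symbol that the answer needs. Hence each point submitted by the algorithm, whether a query or the output, is a function of the background and the symbols disclosed earlier.

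Call a submitted point \emph{lucky} if it touches a secret address that is closed at that time. If no point of the simulated run is lucky, then by locality and induction the simulated run coincides with the real run.

Condition on the background and on the symbols disclosed so far. If $(k,c^k)$ is the first closed block address, then $c^k$ is uniform over the codewords with prescribed symbols in at most $|S|+\lceil n/4\rceil-1\le n/2$ positions. Indeed, each position read was chosen as a function of information already disclosed. These codewords form an affine space of dimension at least one, so each value has probability at most $1/q$. The same bound holds for $c^{k'}$ with $k<k'\le J$, as one sees by conditioning also on $c^0,\dots,c^{k'-1}$. For a closed chain address, the last symbol of $p_{i,j}$ is uniform.

Any given address is therefore secret and closed with conditional probability at most $1/q$, and the next point is lucky with probability at most $M/q$. At most $K+Q+1\le n(P+1)$ points are submitted. By the choice of $q$, with probability at least $3/4$ none is lucky.

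\paragraph{Counting} Charge $1$ for a full query and $4/n$ for a component query. The total charge is less than $P+1$, and opening a block address takes a charge of at least $1$.

If $H=0$, there are $J+1=P+1$ secret block addresses, so $(J,c^J)$ stays closed. An output that is not lucky does not touch it, which is (a).

If $H>0$, chain addresses are opened only after a charge of at least $J+1$ has been spent, and then at most $n$ are opened per unit of charge. Fewer than $n(P-J)=nH/4$ are opened in total. Opening $(i,p_{i,H})$ requires opening $H$ addresses with index $i$, so this happens for fewer than $n/4$ indices. Since $|S|\le n/4$, at least $n/2$ of the addresses $(i,p_{i,H})$ are secret and closed. An output that is not lucky touches none of them, which is (b). \qed

\end{document}
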